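# Do FST Distributions Have Hidden Alignments?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods model a distribution over input-output pairs by a finite-state transducer (FST) with real weights. The probability of a pair is a sum over its alignments, and only these sums have to be probabilities. We ask whether the FST can always be chosen so that the terms are probabilities too. The answer is no: we give a two-state FST distribution that is not within a constant factor of any distribution computed with nonnegative alignment values. For another distribution, every FST has exponentially large cancellations. Nevertheless, the total negative mass can always be made arbitrarily small. Over any alphabets and for any $\epsilon>0$, every FST distribution equals $(1+\epsilon)q_1-\epsilon q_2$ for two pair HMM distributions $q_1,q_2$. The number of states needed just to make the alignment values summable is unbounded, already for two-state targets.

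## 1 Introduction

This paper is about the latent variable in finite-state models of paired sequences. An FST assigns a value to each alignment of an input string with an output string, and adds these values to score the pair. Balle, Quattoni and Carreras [3] learn FSTs from aligned samples. Bailly, Carreras and Quattoni [1] learn them from unaligned samples, by searching for a low-rank Hankel matrix of alignment values whose sums match the observed probabilities.

It is natural to view the second problem as the first with the alignments erased. That view enters the analysis of [1], where the constraint $\|H\|_2\le 1$ on the Hankel matrix is justified by taking its entries from a probability distribution. But the weights of an FST are arbitrary real numbers. Even when the unaligned values form a distribution, the alignment values may be negative, and they need not be summable. Since many FSTs compute the same distribution, this could be a defect of a badly chosen FST. So we ask: *is every FST distribution the marginal of a finite-rank distribution over alignments, or at least of a finite-rank signed measure?*

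The closest earlier results concern single strings. Bailly and Denis [2] showed that an absolutely summable rational series has an automaton that still converges when its weights are replaced by their absolute values. Rabusseau and Denis [15] deduced that every rational distribution on strings is a negative mixture of two HMMs. There is an $\ell^2$ analogue for one free monoid [12], and there are contractive representations of stable polynomials in commuting variables [11]. On the negative side, some finite-rank processes have no HMM [8], and some have no finite-dimensional quantum model [6]. Those separations concern the internal parameters of the automaton. They do not settle our question, which allows arbitrary parameters and is trivial for single strings. We know of no earlier treatment of it.

The difficulty is that minimization no longer helps. With one tape, the matrix products of a minimal automaton are linear combinations of observable values, so they inherit summability. With two tapes, every minimal FST may fail to be summable. We instead find a finite set of generators that controls the norms of all residuals, using rational series on the output tape as coefficients.

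Our main result extends the theorems of [2, 15] to transducers: signed alignments always exist, with arbitrarily small negative mass. Three examples show that it cannot be improved in the natural ways. The negative mass cannot be made zero, the cancellation on individual pairs cannot be made subexponential, and the number of states cannot be bounded in terms of the rank of the target. The first example is out of reach of pair HMMs, of their quantum versions, and of all other finite-rank distributions over alignments.

Section 2 fixes definitions. Section 3 states the existence theorem and Section 4 the obstructions. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Finite-State Transducers

Let $\Sigma_+$ and $\Sigma_-$ be disjoint finite input and output alphabets. Let $\Sigma$ be the set of bi-symbols $\binom xy\ne\binom **$ with $x\in\Sigma_+\cup\{*\}$ and $y\in\Sigma_-\cup\{*\}$. The set $[s,t]\subset\Sigma^*$ of *alignments* of $(s,t)$ consists of the words whose two rows read $s$ and $t$ once the symbols $*$ are deleted.

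**Definition 1.** An FST $T$ with $d$ states (of rank $d$) consists of $\alpha_1,\alpha_\infty\in\mathbb R^d$ and a matrix $M^x_y\in\mathbb R^{d\times d}$ for each bi-symbol. With $M_w$ the product of the matrices along $w$, put
$$r_T(w)=\alpha_1^\top M_w\alpha_\infty,\qquad f_T(s,t)=\sum_{w\in[s,t]}r_T(w),\qquad \bar f_T(s,t)=\sum_{w\in[s,t]}|r_T(w)|.$$
We say that $T$ *computes* $f_T$. An *FST distribution* is a probability distribution of the form $f_T$.

A function $f$ on pairs is identified with the series $\sum f(s,t)\,st$, in which input letters commute with output letters. For $\rho\ge1$, write
$$\|f\|_\rho=\sum_{s,t}|f(s,t)|\,\rho^{|s|+|t|}.$$

### 2.2 Positivity and Summability

**Definition 2.** A series is *positive* if it is computed by an FST whose parameters are all nonnegative. A *pair HMM distribution* is a positive series of total mass 1.

The parameters of such an FST can be normalized into transition probabilities, as in [15], which explains the name.

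**Definition 3.** A distribution is *alignable* if it equals $f_T$ for an FST with $r_T\ge0$. An FST is *summable* if $\sum_w|r_T(w)|<\infty$.

Thus the alignable distributions are exactly the marginals of distributions on $\Sigma^*$ of finite Hankel rank.

**Example 1.** Take one state, $\alpha_1\alpha_\infty=1/4$, $M^x_*=M^*_y=1/2$ and $M^x_y=-1/4$. This FST is not summable, since $1/2+1/2+1/4>1$. It computes $\frac14(1-x/2)^{-1}(1-y/2)^{-1}$, the law of two independent geometric lengths. Here the defect is removable: a two-state pair HMM can emit the input first and the output afterwards.

## 3 Signed Alignments Always Exist

**Definition 4.** The *cost* of a series $f$ is
$$\langle f\rangle=\inf\{\|f_+\|_1+\|f_-\|_1:\ f=f_+-f_-,\ f_\pm\text{ positive}\}\in[0,\infty].$$

**Proposition 1.** *Let $f$ be computed by an FST, and suppose that $\|f\|_\rho<\infty$ for some $\rho>1$. Then $\langle f\rangle=\|f\|_1$.*

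*Proof.* See Section 6.1. $\square$

The hypothesis is automatic if $f\ge0$ and $\|f\|_1<\infty$. Indeed, $\sum f(s,t)z^{|s|+|t|}$ is then a rational function bounded on the unit disc, so it has no pole on the closed disc. Applying this observation to $f_\pm$ shows that the hypothesis is also necessary for finite cost. For signed $f$ it is strictly stronger than $\|f\|_1<\infty$, by Goodman's example [9].

**Corollary 1.** *Let $p$ be an FST distribution and $\epsilon>0$. There are pair HMM distributions $q_1,q_2$ such that*
$$p=(1+\epsilon)q_1-\epsilon q_2 .$$
*In particular, $p$ is computed by an FST with $\sum_w|r_T(w)|\le1+2\epsilon$.*

*Proof.* Write $p=f_+-f_-$ with $f_\pm$ positive and $\|f_+\|_1+\|f_-\|_1<1+2\epsilon$. The two masses differ by 1, so $\|f_-\|_1<\epsilon$. Add the constant $\epsilon-\|f_-\|_1$ to both series and normalize them. $\square$

Since $p\le(1+\epsilon)q_1$, one can sample $p$ exactly by rejection from a pair HMM, with $1+\epsilon$ proposals on average. The norm constraint of [1] can also be met by a single FST, for all ordinary prefixes and suffixes at once.

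**Corollary 2.** *Every FST distribution is computed by an FST whose infinite Hankel matrix $H(u,v)=r_T(uv)$, $u,v\in\Sigma^*$, has operator norm at most 1.*

*Proof.* See Section 6.2. $\square$

## 4 Obstructions

All examples in this section have $\Sigma_+=\{x\}$ and $\Sigma_-=\{y\}$. We write $f(m,n)$ for $f(x^m,y^n)$, and $N=m+n$.

### 4.1 A Distribution with No Probabilistic Alignment

**Example 2.** Let
$$\alpha_1=\begin{pmatrix}1/3\\0\end{pmatrix},\quad \alpha_\infty=\begin{pmatrix}1\\1\end{pmatrix},\quad M^x_*=M^*_y=\frac14\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad M^x_y=\frac14\begin{pmatrix}0&-1\\0&0\end{pmatrix}.$$
There are $\binom Nm$ alignments without the symbol $\binom xy$, each of value $\frac13(N+1)4^{-N}$. There are $\binom Nm mn/N$ with one such symbol, each of value $-\frac43\,4^{-N}$. All others have value 0. With the convention $0/0=0$, the FST therefore computes
$$p(m,n)=\frac{4^{-N}}3\binom Nm\Big(1+\frac{(m-n)^2}{N}\Big),\qquad\text{that is,}\qquad p=\frac{1-xy/4}{3\,\big(1-(x+y)/4\big)^2}.$$
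This is a probability distribution with full support. Each length $N\ge1$ has mass $\frac23\,2^{-N}$.

**Proposition 2.** *Let $p$ be as in Example 2, and let $T$ be any FST with $cp\le f_T\le Cp$ for constants $c,C>0$. Then*
$$\sup_N\ 2^N\sum_{m+n=N}\bar f_T(m,n)=\infty .$$
*Hence neither $p$ nor any distribution within a constant factor of $p$ is alignable.*

Two states is the least possible.

**Proposition 3.** *Over any alphabets, a distribution computed by a one-state FST is a pair HMM distribution.*

*Proofs.* See Section 6.4. $\square$

### 4.2 Exponential Cancellation

For $p$ with full support, Corollary 1 says that the ratio $\bar f_T/p\ge1$ can have mean arbitrarily close to 1 under $p$. On individual pairs this ratio may have to be exponentially large.

**Example 3.** Let $\beta=(x^2+y^2)(x^2+3xy-y^2)$ and $h=(1-\beta)^{-1}$. For $0<\eta<2/5$, let $p$ be proportional to
$$g(m,n)+\eta\,6^{-N}h(m,n),\qquad\text{where } g(m,n)=2^{-m}8^{-n}+8^{-m}2^{-n}.$$

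**Proposition 4.** *Example 3 defines an FST distribution with full support. Every FST $T$ computing it satisfies*
$$\bar f_T(m,n)>1.04^{\,m+n}\,p(m,n)\quad\text{for infinitely many }(m,n).$$

*Proof.* See Section 6.5. $\square$

### 4.3 The Number of States

**Example 4.** Let $h=(1-x/2+y/2-xy)^{-1}$. For $0<\lambda<1$, let $p_\lambda(m,n)$ be proportional to $\lambda^N(2+h(m,n))$.

**Proposition 5.** *Each $p_\lambda$ is a distribution computed by a two-state FST. The least number of states of a summable FST computing $p_\lambda$ tends to infinity as $\lambda\to1$.*

*Proof.* See Section 6.6. $\square$

For $\lambda$ near 1, no minimum-rank FST for $p_\lambda$ defines even a finite signed measure on alignments.

## 5 Conclusion

The hidden alignment of an FST distribution can always be realized as a finite-rank signed measure, with as little negative mass as desired. It cannot always be realized as a finite-rank probability measure. The model class of unsupervised spectral learning is therefore strictly larger than the class of marginals of supervised models.

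Our separations concern exact and multiplicative representation. There is no separation in total variation, where truncation already gives arbitrarily good pair HMMs. We leave open the growth rate in Proposition 5, and whether Proposition 1 holds for three or more tapes over arbitrary alphabets.

## 6 Appendix

We use three standard facts about series on a free monoid [4].

- A series is rational if and only if its left quotients span a finite-dimensional space.
- In a minimal automaton, the forward vectors and the backward vectors each span the state space.
- Series computed with nonnegative parameters are closed under sums and products, and under $m\mapsto(I-m)^{-1}$ for matrices $m$ without constant terms.

The last fact passes to positive two-tape series, because summing over alignments is a continuous ring morphism that preserves constant terms. Deleting all terms with $|s|+|t|\le n$ also preserves positivity, by taking the product with a finite counter.

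### 6.1 Proof of Proposition 1

For a matrix of series, put $\langle m\rangle=\max_i\sum_j\langle m_{ij}\rangle$. Cost is subadditive and submultiplicative. On a single series it is at least $\|\cdot\|_1$, with equality for polynomials.

**Lemma 1.**
*(a) If a square matrix $m$ has no constant terms and $\langle m\rangle\le1/2$, then $\langle(I-m)^{-1}\rangle\le2$.*
*(b) If $\langle f\rangle<\infty$, then $\langle f\rangle=\|f\|_1$.*

*Proof.* (a) We use the sign-splitting construction of [15]. Fix $\theta\in(1/2,1)$. Write $m=m_+-m_-$ with positive entries, so that each row of $m_++m_-$ has mass at most $\theta$. The constant terms of $m_\pm$ agree and may be deleted. Then
$$\left(I-\begin{pmatrix}m_+&m_-\\m_-&m_+\end{pmatrix}\right)^{-1}=\begin{pmatrix}n_+&n_-\\n_-&n_+\end{pmatrix}$$
has positive entries, its rows have mass at most $1/(1-\theta)$, and $n_+-n_-=(I-m)^{-1}$. Let $\theta\to1/2$.

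(b) Write $f=f_+-f_-$ with $f_\pm$ positive and of finite mass. Splitting at length $n$ gives $f=f_{\le n}+(f_+)_{>n}-(f_-)_{>n}$. The first term is a polynomial of cost at most $\|f\|_1$. The other two have costs tending to 0. $\square$

Let $\widehat{\mathcal R}$ be the ring of series in the output letters alone, and $\mathcal R$ its subring of rational series. Define left quotients by $(\partial_ug)(s,t)=g(us,t)$ for input words $u$, and $(\partial_vg)(s,t)=g(s,vt)$ for output words $v$. If $\lambda\in\widehat{\mathcal R}$ has constant term $\lambda_0$, then for $x\in\Sigma_+$ and $y\in\Sigma_-$,
$$\partial_x(\lambda g)=\lambda\,\partial_xg,\qquad \partial_y(\lambda g)=(\partial_y\lambda)g+\lambda_0\,\partial_yg.\tag{1}$$

The next lemma belongs to Cohn's theory of semifirs [5]. We give a direct proof of the form we need.

**Lemma 2.** *Let $f\neq0$ be computed by an FST. There is a column $F$ of $k$ series such that:*

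*(a) $\mathcal R^kF$ contains $f$ and is closed under every $\partial_x$, $x\in\Sigma_+$;*

*(b) $g(s,\cdot)\in\mathcal R$ for all $g\in\mathcal R^kF$ and all input words $s$;*

*(c) each coefficient of a row $\lambda\in\widehat{\mathcal R}^k$ is a fixed finite linear combination of coefficients of $\lambda F$.*

*Proof.* Let $G$ be the column of the $d$ series computed from the individual states, so that $f=\alpha_1^\top G$. Put $L=(I-\sum_yM^*_y\,y)^{-1}$, a matrix over $\mathcal R$. Then
$$G=L\alpha_\infty+\sum_x x\,L\Big(M^x_*+\sum_yM^x_y\,y\Big)G .$$
So $\mathcal R^dG$ has properties (a) and (b). Let $F$ be a minimal subfamily of $G$ generating the left module $\widehat{\mathcal R}^dG$. We prove (c), and then that $\mathcal R^kF=\mathcal R^dG$.

Suppose $\lambda F=0$ with $\lambda\ne0$, and let $t$ be a shortest word in the support of $\lambda$. Then $(\partial_t\lambda)F=\partial_t(\lambda F)=0$. Some entry of $\partial_t\lambda$ has a nonzero constant term and is therefore invertible. This contradicts minimality, so $\lambda\mapsto\lambda F$ is injective.

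Each coefficient of $\lambda F$ is a linear form in finitely many coefficients of $\lambda$. The space of all such finite forms has algebraic dual $\widehat{\mathcal R}^k$. By injectivity, the coefficients of $\lambda F$ have zero annihilator, so they span that space. This is (c).

Choose a finite set $V$ of input words such that the slices $(\lambda F)(v,\cdot)$, $v\in V$, determine $\lambda_0$. Let $O=(F_i(v,\cdot))_{i,v}$, a finite matrix over $\mathcal R$. Then $\lambda O=0$ implies $\lambda_0=0$, and the shortest-word argument shows that $\lambda\mapsto\lambda O$ is injective.

Now write $G_j=\lambda F$. The row $\lambda O$ is rational. Let $E$ be the finite-dimensional space spanned by all left quotients of $\lambda O$ and of the rows of $O$. By (1) and induction on $|t|$, we have $(\partial_t\lambda)O\in E$ for every $t$. By injectivity, the rows $\partial_t\lambda$ span a finite-dimensional space. So $\lambda\in\mathcal R^k$. $\square$

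Fix $\rho>1$ with $\|f\|_\rho<\infty$, and an integer $N$ with $\rho^N\ge16$. Put
$$W=\{g\in\mathcal R^kF:\ \|g\|_\rho<\infty\}.$$
This space contains $f$ and is closed under input quotients. It is infinite-dimensional.

A *frame* of a finite-dimensional normed space will mean a finite family $v_j$ of vectors of norm less than 2, such that every $v$ equals $\sum c_jv_j$ with $\sum|c_j|\le\|v\|$. The vertices of a polytope lying between the balls of radius 1 and $3/2$ form a frame.

**Lemma 3.** *There is a finite column $Z$ of elements of $W$, each of norm at most 2, such that every $g\in W$ equals $\mu Z$ for a row $\mu$ with $\langle\mu\rangle\le4\|g\|_\rho$.*

*Proof.* For $g=\lambda F\in W$, let $\tau(g)$ list the coefficients of $\lambda$ on words of length less than $N$. By Lemma 2(c), $\tau$ is a bounded linear map into a finite-dimensional space. Hence $\inf\{\|g\|_\rho:\tau(g)=\xi\}$ is a norm on $\tau(W)$. Take a frame for this norm, and lift it to elements $Z_i\in W$ with $\|Z_i\|_\rho\le2$.

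Given $g\in W$, choose reals $c_i$ with $\sum|c_i|\le\|g\|_\rho$ such that $g'=g-\sum c_iZ_i$ has $\tau(g')=0$. Then $\|g'\|_\rho\le3\|g\|_\rho$. Write $g'=\lambda'F$ and $g_t=(\partial_t\lambda')F$. Since $\lambda'$ has no term of length less than $N$, we have $g'=\sum_{|t|=N}t\,g_t$. The summands have disjoint supports, so $\|g'\|_\rho=\rho^N\sum_t\|g_t\|_\rho$. Thus $g_t\in W$, and
$$g=\sum_ic_iZ_i+\sum_{|t|=N}t\,g_t,\qquad\sum_i|c_i|\le\|g\|_\rho,\qquad\sum_t\|g_t\|_\rho\le\tfrac14\|g\|_\rho.\tag{2}$$

Now fix $g\in W$. The coordinate rows of $g$ and of the $Z_i$ are rational, so their left quotients span a finite-dimensional space $\Lambda\subset\mathcal R^k$. The space $S=\Lambda F\cap W$ is finite-dimensional and contains $g$. When (2) is applied to an element of $S$, all the remainders $g_t$ lie in $S$.

Let $v$ be a column listing a frame of $S$. Apply (2) to each $v_j$, and expand the remainders in the frame. This gives $v=cZ+mv$, where $c$ is a real matrix with $\langle c\rangle\le2$, and $m$ is a polynomial matrix without constant terms with $\langle m\rangle\le1/2$. So $v=(I-m)^{-1}cZ$, and $\langle(I-m)^{-1}c\rangle\le4$ by Lemma 1(a). Expanding $g$ in the frame finishes the proof. $\square$

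The space $S$ depends on $g$, but $Z$ and the constant 4 do not. This uniformity lets us repeat the argument on the input tape.

#### 6.1.1 End of the Proof

Expand each generator according to its first $N$ input letters:
$$Z_i=b_i+\sum_{|s|=N}s\,\partial_sZ_i,\qquad b_i=\sum_{|s|<N}s\,Z_i(s,\cdot).$$
We have $\partial_sZ_i\in W$ and $\sum_{|s|=N}\|\partial_sZ_i\|_\rho\le\rho^{-N}\|Z_i\|_\rho\le1/8$. Applying Lemma 3 to each $\partial_sZ_i$ gives $Z=b+mZ$, where $m$ has no constant terms and $\langle m\rangle\le1/2$.

It remains to see that $b$ has finite cost. This is the one-tape case [2], which we recall. A slice $Z_i(s,\cdot)$ is rational and has finite $\rho$-norm. Its quotients span a finite-dimensional space normed by $\|\cdot\|_\rho$. A frame $v$ of this space satisfies $\sum_{|t|=N}\|\partial_tv_j\|_\rho\le1/8$. So $v=b'+m'v$, with $b',m'$ polynomial, $m'$ without constant terms, and $\langle m'\rangle\le1/8$. By Lemma 1(a), the slice has finite cost.

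Therefore $Z=(I-m)^{-1}b$ has finite cost. So does $f$, by Lemma 3, and Lemma 1(b) gives $\langle f\rangle=\|f\|_1$. $\square$

### 6.2 Proof of Corollary 2

Every row and column of the Hankel matrix of $r$ has absolute sum at most $\sum_w|r(w)|$. This sum therefore bounds the operator norm, which settles the case of a point mass.

Otherwise, take two distinct pairs of probability at least $\eta>0$, with alignments $w_1$ and $w_2$. Let $E$ be the Hankel matrix of the indicator of $\{w_1,w_2\}$. View $E$ as a finite bipartite graph whose edges are coloured by $w_1$ or $w_2$. Each vertex has at most one edge of each colour.

Along a cycle, the prefix length would change by $|w_2|-|w_1|$ every two steps, forcing $|w_1|=|w_2|$. All rows on the cycle would then be prefixes of $w_1$ of the same length, hence equal. So the graph is a union of finite paths, and $E$ has norm $2-\gamma$ for some $\gamma>0$.

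Subtract $\eta$ from $p$ at each of the two pairs. By Proposition 1, the rest is computed by an FST with $\sum_w|r_T(w)|\le1-2\eta+\eta\gamma$. Add the value $\eta$ at $w_1$ and at $w_2$. The resulting FST computes $p$, and its Hankel norm is at most $1-2\eta+\eta\gamma+\eta(2-\gamma)=1$. $\square$

### 6.3 Reduced Forms

For matrices $A,B$ and $w\in\{x,y\}^*$, let $M_w$ be the product obtained from $x\mapsto A$, $y\mapsto B$. The *type* of $w$ is $(|w|_x,|w|_y)$. Matrix norms are operator norms.

**Lemma 4.** *Let $T$ be a $d$-state FST over one-letter alphabets. There is a minimal real automaton $(\alpha,A,B,\omega)$ over $\{x,y\}$, of dimension at most $2d$, and there are constants $C,\ell$ such that*
$$f_T=\alpha^\top(I-xA-yB)^{-1}\omega,\qquad \sum_{w\text{ of type }(m,n)}\|M_w\|\le C\sum_{0\le i,j\le\ell}\bar f_T(m+i,n+j).\tag{3}$$

*Proof.* Replace $\binom xy$ by $\binom x*\binom *y$, using $d$ intermediate states. The new value $r(w)$ is the sum of $r_T$ over the preimages of $w$. This preserves $f_T$ and does not increase $\bar f_T$. Take a minimal automaton for $r$. Its forward and backward vectors span, so each entry of $M_w$ is a fixed linear combination of finitely many values $r(uwv)$. Sum over $w$. $\square$

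We call this automaton a *reduced form* of $T$.

### 6.4 Proofs of Propositions 2 and 3

**Lemma 5.** *Let $A,B$ be real matrices with $\sum_{|w|=N}\|M_w\|\le K$ for all $N$. Let $\mathfrak A$ be the unital real algebra they generate. If $X\in\mathfrak A$ is close enough to $M=A+B$, then $(I-zX)^{-1}$ has at most a simple pole at $z=1$.*

*Proof.* Let $\Pi$ be the spectral projection of $M$ at 1, possibly zero. The powers of $M$ are bounded, so $M\Pi=\Pi M=\Pi$. We first show that $G=\Pi Y\Pi$ is diagonalizable for every $Y\in\mathfrak A$.

Multiplying a monomial of $Y$ by a power of $M$ does not change $G$. After rescaling, we may therefore assume that $Y=\sum_{|u|=L}c_uM_u$ with $c_u\in[-1,1]$. Take $L$ to be a prime so large that no eigenvalue of $M$ other than 1 has $L$-th power 1. For real $\theta$, we have $M^L+i\theta Y=\sum_{|u|=L}(1+i\theta c_u)M_u$. Hence
$$\|(M^L+i\theta Y)^n\|\le K(1+\theta^2)^{n/2}.\tag{4}$$

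We apply first-order perturbation theory [13]. Let $\Pi_\theta=\Pi+O(\theta)$ be the spectral projection of $M^L+i\theta Y$ for its eigenvalues near 1. Then
$$\Pi_\theta(M^L-I)\Pi_\theta=(\Pi_\theta-\Pi)(M^L-I)(\Pi_\theta-\Pi)=O(\theta^2).$$
So $(M^L+i\theta Y)\Pi_\theta=\Pi_\theta+i\theta G_\theta$, where $G_\theta=\Pi_\theta G_\theta\Pi_\theta=G+O(\theta)$. With $\theta=\tau/n$ and $n\to\infty$, this gives
$$(M^L+i\theta Y)^n\Pi_\theta\longrightarrow e^{i\tau G}\Pi .$$
By (4), $e^{i\tau G}=e^{i\tau G}\Pi+I-\Pi$ is bounded over $\tau\in\mathbb R$. Thus $G$ is diagonalizable.

Now let $\Pi_X$ be the spectral projection of $X$ for a small fixed disc centred at 1. It is a real polynomial in $X$, and it is close to $\Pi$. So $U=\Pi\Pi_X+(I-\Pi)(I-\Pi_X)$ is invertible in $\mathfrak A$, and $U\Pi_X=\Pi U$. It follows that $UX\Pi_XU^{-1}=\Pi(UXU^{-1})\Pi$ is diagonalizable. Hence $X$ has no nontrivial Jordan block at 1. $\square$

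#### 6.4.1 Proof of Proposition 2

Suppose the supremum is finite. Take a reduced form of $T$, and multiply $A$ and $B$ by 2. By (3), they satisfy the hypothesis of Lemma 5. Let $X=(1+\eta)A+(1-\eta)B$ for a small $\eta>0$.

The function $\alpha^\top(I-zX)^{-1}\omega$ is the series $f_T$ evaluated at $x=2z(1+\eta)$, $y=2z(1-\eta)$. This series converges for $0<z<1$, since $0\le f_T\le Cp$. Since $f_T\ge cp$, its value is at least
$$\frac c3\cdot\frac{1-z^2(1-\eta^2)}{(1-z)^2}\ \ge\ \frac{c\,\eta^2}{3(1-z)^2}.$$
So the pole at $z=1$ has order at least two, contradicting Lemma 5.

If $r_T\ge0$, then $\bar f_T=f_T\le Cp$ and the supremum would be finite. This proves the last assertion. $\square$

#### 6.4.2 Proof of Proposition 3

Write $p=\gamma(1-a-b-c)^{-1}$, with $a=\sum a_xx$, $b=\sum b_yy$ and $c=\sum c_{xy}xy$. The values on pairs of length at most one give $\gamma>0$ and $a_x,b_y\ge0$. Moreover,
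$$p(x,y^n)=\gamma\big((n+1)a_xb_y^n+nc_{xy}b_y^{n-1}\big)\ge0 .$$
Take $n=1$ if $b_y=0$, and let $n\to\infty$ otherwise. In both cases $c_{xy}+a_xb_y\ge0$. With $g=(1-a)^{-1}(1-b)^{-1}$, we get $p=\gamma\,g\,(1-(c+ab)g)^{-1}$, which is a positive series. $\square$

### 6.5 Proof of Proposition 4

**Lemma 6.** *In Example 3, $6^{-N}|h(m,n)|\le\frac52\,4^{-N}2^{|m-n|}\le\frac52\,g(m,n)$.*

*Proof.* The coefficient $h(m,n)$ vanishes unless $N=4j$. In that case it is the coefficient of $u^k$, with $k=(m-n)/2$, in $b(u)^j$, where $b(u)=(u+1/u)(3+u-1/u)$.

Integrate over the circle $|u+3/4|=5/4$, which surrounds 0 and satisfies $1/2\le|u|\le2$. Write $u=\varrho e^{i\phi}$ and $\xi=\cos^2\phi$. On this circle $\varrho-1/\varrho=-\frac32\cos\phi$, so
$$|u+1/u|^2=\tfrac{25}4\xi,\qquad|3+u-1/u|^2=13-\tfrac{43}4\xi.$$
Hence $|b(u)|^2\le\frac{25}4\cdot\frac{169}{43}<25$. Cauchy's formula gives $|h(m,n)|\le\frac54\,5^j\,2^{|k|+1}$. Finally, $5^j\le(3/2)^N$ and $g(m,n)=4^{-N}(2^{m-n}+2^{n-m})$. $\square$

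So $p$ is an FST distribution with full support, and $p(m,n)=O(4^{-N}2^{|m-n|})$.

#### 6.5.1 The Lower Bound

Suppose the claimed inequality holds for only finitely many pairs. Then $\bar f_T(m,n)=O(0.26^N2^{|m-n|})$.

The polynomial $Q=1-\beta/6^4$ is irreducible over $\mathbb C$. This follows from Eisenstein's criterion applied to its homogenization, since $\beta$ is a product of distinct linear forms. It divides the reduced denominator of $p$, because the denominator of $g$ has only linear factors. Hence it divides $\det(I-xA-yB)$ for a reduced form of $T$.

Put $A,B$ in block triangular form over $\mathbb C$, with irreducible diagonal blocks. Then $Q$ divides the determinant belonging to one block. From now on, $A$, $B$ and $M_w$ refer to that block. By (3),
$$\nu(m,n):=\sum_{w\text{ of type }(m,n)}\|M_w\|\le C\,0.26^{m+n}\,2^{|m-n|}.\tag{5}$$

Irreducibility allows products to be concatenated, as in [7]. There are $e\in\mathbb N$ and $c\in(0,1]$ such that, for any matrices $X,Y$, some word $z$ with $|z|\le e$ has $\|XM_zY\|\ge c\|X\|\|Y\|$. Indeed, when $e$ is the dimension, the vectors $M_zv$ with $|z|\le e$ span the space for every $v\ne0$. Compactness of the unit spheres then gives $c$.

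Fix $N$, and types $(m_1,n_1),\dots,(m_J,n_J)$ of length $N$ with $\sum_i(m_i-n_i)=0$. Any words $w_i$ of these types can be joined into $w=w_1z_1w_2\cdots w_J$ with $|z_i|\le e$ and $\|M_w\|\ge c^J\prod_i\|M_{w_i}\|$. There are at most $2^{(e+1)J}$ sequences of connectors. For a fixed sequence, $w$ determines the $w_i$ and has a fixed type $(m,n)$, with $m+n\ge JN$ and $|m-n|\le Je$. Summing and using (5), we get
$$\prod_i\nu(m_i,n_i)\le C\,\Gamma^J,\qquad\text{where }\Gamma=c^{-1}2^{2e+1}\,0.26^N.$$
Repeating the list of types and taking roots removes the factor $C$.

For $m+n=N$, put $u_{m-n}=\nu(m,n)/\Gamma$, and let $u_k=0$ for all other $k$. We have shown that $u_0\le1$, and that $u_k^{\,l}u_{-l}^{\,k}\le1$ for all $k,l>0$. Thus
$$\max_{k>0}u_k^{1/k}\cdot\max_{l>0}u_{-l}^{1/l}\le1.$$
So some $R>0$ satisfies $u_kR^k\le1$ for all $k$. For either sign, it follows that
$$\|(\pm RA+R^{-1}B)^N\|\le(N+1)\Gamma.$$

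For one of the signs,
$$|\beta(\pm R,R^{-1})|=(R^2+R^{-2})\,|R^2-R^{-2}\pm3|\ge6.$$
Since $Q$ divides the determinant, the corresponding matrix has an eigenvalue $\zeta$ with $\zeta^4=\beta(\pm R,R^{-1})/6^4$. Therefore
$$216^{-N/4}\le(N+1)\,c^{-1}2^{2e+1}\,0.26^N\qquad\text{for every }N.$$
This is false for large $N$, because $216\cdot0.26^4<0.99$. $\square$

### 6.6 Proof of Proposition 5

Let $Q=1-x/2+y/2-xy$, which is irreducible, and let $\phi(\theta)=\arcsin(\frac12\sin\theta)$. Then
$$Q(ze^{i\theta},ze^{-i\theta})=(1-e^{i\phi}z)(1+e^{-i\phi}z).$$
The coefficient of $z^N$ in the reciprocal has modulus at most $1/\cos\phi\le2/\sqrt3$. Its Fourier coefficients in $\theta$ are the values $h(m,n)$ with $m+n=N$. So $|h(m,n)|<2$, and $p_\lambda$ is a distribution. It is a linear combination of $((1-\lambda x)(1-\lambda y))^{-1}$ and $Q(\lambda x,\lambda y)^{-1}$, each of which needs one state.

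Suppose that summable FSTs of bounded size exist along a sequence $\lambda\to1$. We may assume that their reduced forms all have the same dimension $D$. For each of them, $\|v\|=\sum_w|\alpha^\top M_wv|$ is finite by (3), and is a norm on $\mathbb C^D$ by minimality. Like the extremal norms of [14], it satisfies
$$\|Av\|+\|Bv\|\le\|v\|.\tag{6}$$
Also, $Q(\lambda x,\lambda y)$ divides $\det(I-xA-yB)$.

In an Auerbach basis we have $\max_i|v_i|\le\|v\|\le\sum_i|v_i|$. So, along a subsequence, the norms and the matrices converge. The limits satisfy (6), and $\det(I-xA-yB)$ vanishes wherever $Q$ does. Hence $X_\theta=e^{i\theta}A+e^{-i\theta}B$ is a contraction with eigenvalue $e^{i\phi(\theta)}$. On an open interval where $X_\theta-e^{i\phi(\theta)}I$ has its maximal rank, choose unit eigenvectors $v_\theta$ depending continuously on $\theta$.

Fix $\theta$ in this interval, and a functional $\psi$ of norm 1 with $\psi(v_\theta)=1$. For $|w|=N$, put $\delta(w)=|w|_x-|w|_y$ and
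$$\pi_\theta(w)=e^{i\theta\delta(w)-iN\phi(\theta)}\,\psi(M_wv_\theta).$$
These numbers sum to 1. On the other hand, $|\pi_\theta(w)|\le\|M_wv_\theta\|$, and these norms sum to at most 1 by (6). So $\pi_\theta(w)=\|M_wv_\theta\|$, and $\pi_\theta$ is a probability distribution on words of length $N$.

We compute its drift as one does for quantum walks [10]. Under $\pi_\theta$, the characteristic function of $\delta/N$ at $\tau$ is
$$e^{-iN\phi(\theta)}\,\psi\big(X_{\theta+\tau/N}^N\,v_\theta\big).$$
Replacing $v_\theta$ by $v_{\theta+\tau/N}$ changes this by $o(1)$, since the matrices are contractions. So it tends to $e^{i\tau\phi'(\theta)}$, and $\delta/N\to\phi'(\theta)$ in probability.

The function $\phi'$ is analytic and nonconstant. We can therefore choose $\theta_0,\dots,\theta_D$ in the interval with distinct values of $\phi'$. The $D+1$ eigenvectors are linearly dependent, so after renumbering $v_{\theta_0}=\sum_{j\ge1}c_jv_{\theta_j}$. The triangle inequality gives
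$$\pi_{\theta_0}\le\sum_{j\ge1}|c_j|\,\pi_{\theta_j}\qquad\text{for every }N.$$
Evaluate both sides on the event that $\delta/N$ lies in a small neighbourhood of $\phi'(\theta_0)$. The left side tends to 1 and the right side to 0, a contradiction. $\square$
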